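# Download Time Limits for Availability Codes Under Arbitrary Access Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

An availability code lets a user download an object from its systematic server or from any of $t$ disjoint recovery groups of size $r\ge2$. We ask how small the mean download time can be when the access policy is optimized. We assume Poisson requests of rate $\lambda$, $n$ exponential servers of rate $\mu$, and free preemption and cancellation. We prove that no policy beats the low-traffic download time for locality $r-1$ and availability $n\mu/\lambda-1$. For fixed $r$ and evenly loaded servers, this bound is asymptotically attained when $t^{1/r-1}\ll\lambda/(n\mu)\ll1$. For a single hot object with $\lambda\ge3\mu/2$, we determine the optimum up to absolute constants for all $r$, $t$ and all loads $\rho<1$. Near capacity it is of order $\ln r/(\mu(1-\rho))$, however large $t$ is. For long binary Simplex codes in which the largest object popularity tends to zero, we find the exact limit of the optimum at every load below capacity. This limit stays below $1/\mu$.

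## I. Introduction

Storage systems use redundancy both to survive failures and to serve popular objects to many users. A code with $(r,t)$-availability [2] stores each object on a systematic server and also makes it recoverable from $t$ disjoint groups of $r$ servers. For example, the $(7,3)$ Simplex code provides $f_1$ directly and through the pairs $\{f_2,f_1+f_2\}$, $\{f_3,f_1+f_3\}$ and $\{f_2+f_3,f_1+f_2+f_3\}$.

Aktaş, Kadhe, Soljanin and Sprintson [1] studied these codes under Fork-Join access, which sends every request to all $t+1$ options. They computed the mean download time in an empty system, which is of order $t^{-1/r}/\mu$. With queueing, their upper bound applies only to arrival rates $\lambda=O(t^{1/r}\mu)$, although the code can carry any rate below $(t+1)\mu$. Their lower bound is at most $1/((t+1)\mu-\lambda)$, the download time of $(t+1)$-fold replication. They left open the problem of finding provably optimal redundancy policies for a given availability code.

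We bound what any policy can achieve, and give policies that meet the bounds. The main observation concerns the first symbol that a request reads from a recovery group. Such a symbol can be obtained quickly, because any of $rt$ servers may supply it. It still costs one read, and the servers can afford only $n\mu/\lambda$ reads per request. The download time is therefore set by a race for the remaining $r-1$ symbols in a limited number of groups.

**Contributions and organization of the paper:** All results are for Poisson requests and identical exponential servers.

1. We give a closed-form lower bound for every availability code, popularity distribution and policy (Theorem 1). For locality two it is $\lambda/(n\mu^2)$.
2. For fixed $r$, large $t$ and a small, evenly spread load, we show that the bound is asymptotically exact on both sides of one crossover scale (Theorem 2).
3. For one hot object with $\lambda\ge3\mu/2$, we find the optimum up to absolute constants, all the way to capacity. The upper bound holds for every code and popularity distribution (Theorem 3).
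4. For long Simplex codes with vanishing maximum popularity, we find the exact limiting curve of download time against load (Theorem 4).

**Related work:** Aktaş, Najm and Soljanin [3] compared three policies for Simplex codes. One of them is the *select-one* policy, which we use at high load. The service rate region [4] describes which request rates a code can carry, but not the resulting delay. Lember and Riet [5] showed that equal requests are asymptotically hardest in a static model of simultaneous recovery. Forking to a subset of the servers and adapting redundancy to the load appear in [6], [7]. Delay-optimal and near-optimal scheduling for whole-file retrieval from MDS codes is studied in [8], [9].

The closest result in form is due to Zubeldia [10]. He proved a lower bound over a broad class of policies, with asymptotically optimal policies, when *any* $k$ replicas complete a job. Our approach shares three ideas with his: a per-job budget of redundancy, mixing two adjacent redundancy levels, and reserving spare capacity for exceptional jobs. In our setting only prescribed groups complete a request, so servers are not interchangeable and finished reads can be wasted. Lemma 2 below parallels the finding of [11] that delaying redundant tasks is ineffective. We know of no earlier matching bounds over all policies for availability codes.

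Section II defines the model and Section III states the results. Section IV develops the tools, and Section V proves Theorems 1–3. Section VI treats Simplex codes.

## II. System Model

**Data Storage Model:** Each of $k$ objects has $t+1$ pairwise disjoint *options*: its systematic server and $t\ge1$ recovery groups of $r\ge2$ servers. Their union is the object's *footprint*. Footprints of different objects may overlap arbitrarily. As in [1], objects are decoded only from these options. We let $n$ count the servers that lie in the footprint of some requested object.

**Request Arrival and Service Models:** The system starts empty. Requests arrive as a Poisson process of rate $\lambda$, and each asks for object $i$ independently with probability $p_i$. A request has one *copy* at each server of its footprint. The service times of copies are i.i.d. $\mathrm{Exp}(\mu)$ and unknown in advance. A finished copy benefits only its own request, and the request leaves when all copies in one option have finished.

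**Content Access Model:** At each moment, a *policy* divides the rate of each server among the unfinished copies of requests that are present. It may idle, preempt and randomize, and it may use the entire past. Fork-Join, Split-Merge and select-one are examples.

If request $j$ arrives at time $a_j$ and stays for time $T_j$, the mean download time is
$$\mathbb E[T]=\limsup_{H\to\infty}\frac1{\lambda H}\,\mathbb E\sum_{j:\,a_j\le H}T_j .$$
We write $T^*$ for its infimum over all policies.

**Load:** Let $\lambda_s$ be the rate of requests whose footprint contains server $s$, and put
$$\rho=\max_s\frac{\lambda_s}{(t+1)\mu},\qquad \ell=\frac{\lambda}{n\mu}.$$
The system is *balanced* if all $\lambda_s$ are equal. In that case $\lambda_s=(rt+1)\ell\mu$ and $\rho/r\le\ell\le\rho$.

Two balanced systems are of special interest. The first is the *hot-object system*, in which $p_1=1$ and $n=rt+1$. The second is the binary Simplex code with any popularities, for which $r=2$, $t=2^{k-1}-1$ and $n=2^k-1$. In both, $\rho=\lambda/((t+1)\mu)$ and the capacity is $\rho=1$ (see [4] for the Simplex code).

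**Notation:** With $\beta$ the beta function, define for real $x\ge0$
$$\eta(q,x)=\int_0^1(1-v^q)^x\,dv=\frac1q\,\beta\Big(x+1,\frac1q\Big).$$
This function is convex and decreasing in $x$, and $\eta(q,x)\sim\Gamma(1+1/q)x^{-1/q}$ as $x\to\infty$. By [1, Theorem 1], a request served at full rate by a systematic server and $m$ groups of size $q$ has mean download time $\eta(q,m)/\mu$. We also use
$$Q(u)=-\ln\big(1-u^{1/(r-1)}\big),$$
the $u$-quantile of the maximum of $r-1$ independent $\mathrm{Exp}(1)$ variables.

## III. Download Time Under Optimal Access

**Theorem 1.** *For every code and popularity distribution with $\ell<1$,*
$$\mu T^*\ \ge\ \max\Big\{\eta(r,t),\ \eta\Big(r-1,\frac1\ell-1\Big)\Big\}.$$
*In particular, $T^*\ge\lambda/(n\mu^2)$ when $r=2$.*

*Remark 1.* Take the Simplex code with $k=10$ at half its capacity. The lower bound of [1, Theorem 3] is below $0.004/\mu$, and the low-traffic download time is about $0.04/\mu$. Theorem 1 gives $0.25/\mu$, for Fork-Join and for every other policy.

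**Theorem 2.** *Fix $r$, and consider balanced systems with $t\to\infty$ and $\ell\to0$.*

*(a) If $\ell\,t^{1-1/r}\to0$, then $\mu T^*\sim\Gamma(1+\frac1r)\,t^{-1/r}$.*

*(b) If $\ell\,t^{1-1/r}\to\infty$, then $\mu T^*\sim\Gamma(1+\frac1{r-1})\,\ell^{1/(r-1)}$.*

In regime (b), the optimum depends to first order only on $r$, $\mu$ and $\ell$. Further availability does not improve it.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following properties. Let $0<\rho<1$ and*
$$\Phi=t^{-1/r}+\frac{Q(\rho/2)}{1-\rho}.$$
*For every code and popularity distribution, $\mu T^*\le C\Phi$. In the hot-object system with $\lambda\ge3\mu/2$, also $\mu T^*\ge c\Phi$.*

*Remark 2.* For $\rho\ge1/2$, $\Phi$ is of order $\ln r/(1-\rho)$. Replication pools its $t+1$ servers and achieves $1/((t+1)\mu(1-\rho))$, which is also the lower bound of [1] for a hot object. Thus, for a hot object with $\rho\ge1/2$ and $\lambda\ge3\mu/2$, the optimum exceeds that bound by a factor of order $t\ln r$.

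Let $\psi:[1,\infty)\to(0,1]$ interpolate linearly between the values $\psi(m)=1/m$ at the integers.

**Theorem 4.** *Fix $\rho\in(0,1)$. For binary Simplex codes with $k\to\infty$ and $\max_i p_i\to0$,*
$$\mu T^*\to\psi(2/\rho-1).$$

*Remark 3.* The limit equals $\rho/(2-\rho)$ whenever $2/\rho$ is an integer, and it is always below one. With a hot object, the same code has the same capacity, but $\mu T^*$ grows as $1/(1-\rho)$. Skewed popularity can therefore increase the optimal download time by an unbounded factor without reducing the capacity.

The proofs are in Sections V and VI. From now on, $\mu=1$.

## IV. Redundancy Budget and a Variant of the Fork-Join System

### A. The Budget of a Request

A recovery group is *opened* for a request when the first of its copies finishes. Let $M$ be the number of groups opened before the request leaves. For a quantity $X_j$ attached to each request, write
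$$\mathbb E_H[X]=\frac1{\lambda H}\,\mathbb E\sum_{a_j\le H}X_j .$$
This is the expectation under a probability measure $\mathbb P_H$. Let $L(u)$ be the number of requests present at time $u$.

**Lemma 1.** *If $\mathbb E[T]<\infty$, there is a sequence $H\to\infty$ along which $\mathbb E L(H)=O(1)$ and*
$$\mathbb P_H\{\text{the copy at }s\text{ finishes}\}\le\frac1\lambda+o(1)\ \text{ for each }s,\qquad \mathbb E_H[M]\le\frac1\ell-1+o(1).$$

*Proof.* We have
$$\frac1H\int_0^H\mathbb EL(u)\,du\le\lambda\,\mathbb E_H[T],\tag{1}$$
so a sequence with $\mathbb EL(H)=O(1)$ exists. In expectation, server $s$ finishes at most $H$ copies by time $H$. After time $H$, it finishes at most $L(H)$ copies for requests that arrived earlier. This gives the first inequality. For the second, sum over $s$ and note that the last copy of a request opens no group, since $r\ge2$. ∎

In all lower bounds, $H\to\infty$ along this sequence. The next lemma shows that if opening a group has a fixed price, nothing is gained by opening groups adaptively.

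**Lemma 2.** *For $\kappa>0$, under any policy and conditionally on the history at its arrival, a request satisfies*
$$\mathbb E[T_j+\kappa M_j]\ \ge\ \min_{m\in\mathbb Z_{\ge0}}\{\eta(r-1,m)+\kappa m\}.$$

*Proof.* Let the state $z$ list the unfinished copies in the systematic option and in the opened groups. Let $R_z$ be the time needed to complete one of these options if all listed copies are served at rate one. Set $R_z=0$ after departure.

Independently, let $Y_m$ be the minimum of $m$ independent maxima of $r-1$ unit exponentials, with $Y_0=\infty$. Define
$$G(z)=\max_m\{\mathbb E(R_z-Y_m)^+-\kappa m\},$$
$$U(z)=\mathbb ER_z-G(z)=\min_m\{\kappa m+\mathbb E\min(R_z,Y_m)\}.$$
Then $0\le U\le1$, and $U=0$ after departure. At arrival, $U$ equals the right side of the lemma. There are two kinds of transition.

If a new group is opened, the new state $z'$ satisfies
$$\kappa+U(z')=\min_{m\ge1}\{\kappa m+\mathbb E\min(R_z,Y_m)\}\ge U(z).$$

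If a listed copy $s$ finishes, the new state $z^s$ has $R_{z^s}\le R_z$ stochastically. Hence $G(z^s)\le G(z)$, and
$$U(z^s)-U(z)\ge\mathbb ER_{z^s}-\mathbb ER_z .$$
The quantities on the right are nonpositive. Conditioning on the first copy to finish in the definition of $R_z$ shows that they sum to $-1$ over the listed copies. No copy is served at a rate above one, so these transitions give $U$ a drift of at least $-1$.

It follows that $U+(\text{time spent so far})+\kappa\,(\text{groups opened so far})$, stopped at departure, is a submartingale. Letting time tend to infinity proves the claim. ∎

### B. Partial Fork-Join with Youngest-First Service

In the policy $\mathrm{YF}(d)$, each request is sent to a uniformly random set of $d$ of its $t+1$ options. Each server preemptively serves its youngest copy. The copies of a request are cancelled when it leaves. Under this policy, a request is unaffected by all earlier requests.

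**Lemma 3.** *Suppose that, for every choice of $d$ options, a request alone in the system has mean download time at most $v$. Put $\gamma=r\rho d$, and assume $4\gamma v\le1$. Under $\mathrm{YF}(d)$, the mean download time of each request, given its object and options, is at most*
$$x=\frac{2v}{1+\sqrt{1-4\gamma v}}\le2v .$$

*Proof.* Note that $x=v+\gamma x^2$ and $\gamma x\le1/2$. First stop the arrivals after request $J$, so that all means are finite, and use downward induction on $j$. Expectations are conditional on the object and options of $j$.

Let $V_j$ be the time request $j$ would take alone, and let $g$ be the option that would complete it. Call a later request a *rival* if it uses a server of $g$. While $j$ is present and no rival is, all unfinished copies of $j$ in $g$ are in service. Thus
$$T_j\le V_j+\sum_{i>j}T_i\,\mathbf 1\{i\text{ is a rival and arrives while }j\text{ is present}\}.$$

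The $i$th indicator is determined by the data of requests before $i$, together with the arrival time, object and options of $i$. Given this information, $T_i$ has mean at most $x$ by induction.

Given $g$, rivals arrive at rate at most $\sum_{s\in g}\lambda_sd/(t+1)\le\gamma$. The departure of $j$ is a stopping time, so the indicators have expected sum at most $\gamma\,\mathbb ET_j$. Therefore $\mathbb ET_j\le v+\gamma x\,\mathbb ET_j$, which gives $\mathbb ET_j\le x$.

The stopped and original systems agree until time $a_{J+1}$. Fatou's lemma, as $J\to\infty$, completes the proof. ∎

The following estimate keeps our constants independent of $r$.

**Lemma 4.** *For each $A\ge1$ there is $c_A>0$ such that $Q(u/(Ar^2))\ge c_AQ(u)$ for all $r\ge2$ and $0<u\le1/2$. Moreover, $c'\ln r\le Q(1/2)\le\ln(2r)$ for an absolute constant $c'>0$.*

*Proof.* We have $Q(u)=F(\ln(1/u)/(r-1))$, where $F(y)=\sum_{j\ge1}e^{-jy}/j$ is log-convex. For $b>0$, the ratio $F(y+b)/F(y)$ is therefore nondecreasing in $y$, and it suffices to consider $u=1/2$.

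Both $Q(1/2)$ and $Q(1/(2Ar^2))$ are positive for every $r$. Both are asymptotic to $\ln r$, because $F(y)=\ln(1/y)+o(1)$ as $y\to0$. This proves the two lower bounds. The upper bound follows from a union bound on $r-1$ exponentials. ∎

### C. A Hot Object Near Capacity

Near capacity, almost every finished copy must be used. Since the servers of a group fluctuate independently, this forces each group to hold many partly served requests.

**Lemma 5.** *In the hot-object system with $0<1-\rho\le1/48$,*
$$T^*\ge\frac{\ln r}{384(1-\rho)}.$$

*Proof.* Put $\Delta=t+1-\lambda$ and $\theta=24\Delta/t\le1$. Call a request *light* while fewer than $2r$ of its copies have finished. Let $D_g$ count the requests that have left through group $g$ and were light just before leaving.

Let $A$ be the expected number of departures through groups by time $H$. By Lemma 1, $A\ge(\lambda-1)H-O(1)$. Each such departure uses at least $r$ copies at recovery servers, and at least $2r$ if it is not counted in any $D_g$. These servers finish at most $rtH$ copies in expectation. Hence
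$$\mathbb E\sum_gD_g(H)\ge2A-tH\ge(t-2\Delta)H-O(1).\tag{2}$$

Let $y_s$ be the number of light requests present whose copy at $s$ has finished. For $s\in g$, define
$$x_s=D_g+y_s,\qquad \phi_g=-\frac1\theta\ln\Big(\frac1r\sum_{s\in g}e^{-\theta x_s}\Big),\qquad w_s=\frac{e^{-\theta y_s}}{\sum_{s'\in g}e^{-\theta y_{s'}}},$$
and let $W_g=\max_{s\in g}w_s$. Then $\phi_g(0)=0$ and $\phi_g\ge D_g$.

When a recovery server $s\in g$ finishes a copy, $x_s$ rises by at most one and no other coordinate rises. Indeed, if this copy increments $D_g$, then $y_{s'}$ drops by one for every other $s'\in g$. A copy finishing at the systematic server raises no coordinate. A completion at $s$ therefore raises $\sum_g\phi_g$ by at most $w_sf(w_s)$, where
$$f(w)=-\frac{\ln\big(1-(1-e^{-\theta})w\big)}{\theta w}.$$

The power series of $f$ shows that it is increasing and convex. Also $f(1)=1$ and $f(0)=(1-e^{-\theta})/\theta\le1-\theta/3$. So the drift of $\sum_g\phi_g$ is at most
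$$\sum_gf(W_g)\le t-\frac\theta3\sum_g(1-W_g).$$
Write $\langle\cdot\rangle$ for the expected time average over $[0,H]$. Comparison with (2) gives
$$\Big\langle\sum_g(1-W_g)\Big\rangle\le\frac{6\Delta}\theta+o(1)=\frac t4+o(1).\tag{3}$$

Let $\bar y_g$ be the average of $y_s$ over $g$. Since $y_s\ge0$, Jensen's inequality gives $W_g\le e^{\theta\bar y_g}/r$. Concavity of $\ln(rw)$ on $[1/r,1]$ then yields
$$\theta\bar y_g\ge\ln(rW_g)\ge\big(1-2(1-W_g)\big)\ln r .$$
By (3), $\langle\sum_g\bar y_g\rangle\ge t\ln r/(2\theta)-o(1)$.

Each light request contributes less than $2r$ to $\sum_sy_s$, so $L\ge\frac12\sum_g\bar y_g$. Now (1) gives
$$\mathbb E[T]\ge\frac{t\ln r}{4\theta\lambda}\ge\frac{t^2\ln r}{96(t+1)^2(1-\rho)}\ge\frac{\ln r}{384(1-\rho)}.\qquad∎$$

### D. A Spare Lane

For the upper bounds in Theorems 2(b) and 4, we may give each server rate $1+\delta$ and let $\delta\to0$ at the end. To see this, take a policy for server rate $1+\delta$ and arrival rate $(1+\delta)\lambda$. Slowing time by the factor $1+\delta$ turns it into a policy for the original system and multiplies download times by $1+\delta$. The resulting change in either bound is a factor that tends to one as $\delta\to0$.

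We split each server into a *main lane* of rate one and a *spare lane* of rate $\delta$, and run the lanes as separate systems. If a lane is scheduled to serve a copy that is no longer needed, it idles and the policy simulates the completion time. A request leaves no later than the moment either lane completes it.

## V. Proofs of Theorems 1, 2 and 3

*Proof of Theorem 1.* No request finishes sooner than it would with all its copies served at full rate. This gives the bound $\eta(r,t)$.

For the other bound, put $x=1/\ell-1$ and $\kappa=-\partial_x\eta(r-1,x)>0$. By convexity, $\eta(r-1,m)+\kappa m\ge\eta(r-1,x)+\kappa x$ for every $m$. Lemmas 1 and 2 give
$$\mathbb E_H[T]\ge\eta(r-1,x)+\kappa\big(x-\mathbb E_H[M]\big)\ge\eta(r-1,x)-o(1).$$
For $r=2$, we have $\eta(1,x)=1/(x+1)=\ell$. ∎

We prove Theorem 3 next, because the proof of Theorem 2 uses its policy.

*Proof of Theorem 3.* **Upper bound.** Put $u=32r^2\rho$.

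Suppose that $u>1/2$. Send each request to one uniformly random option and serve copies in order of arrival. Every server is then an M/M/1 queue with load at most $\rho$. A union bound gives
$$\mathbb E[T]\le\int_0^\infty\min\{1,re^{-(1-\rho)y}\}\,dy=\frac{1+\ln r}{1-\rho}.$$
This is $O(\Phi)$, because $Q(\rho/2)\ge c_{64}Q(1/2)\ge c_{64}c'\ln r$ by Lemma 4.

Now suppose that $u\le1/2$. Put $\zeta=u^{1/(r-1)}$ and $d=\lceil\zeta^{-r}\rceil\le2/(u\zeta)$.

If $d\le t+1$, use $\mathrm{YF}(d)$. In an empty system, each option finishes within time $Q(u)$ with probability at least $\zeta^r$. So one of the $d$ options does with probability at least $1-1/e$. By memorylessness, the same holds in each further interval of this length, and we may take $v=2Q(u)$. Since
$$\frac{Q(u)}\zeta\le\frac1{1-\zeta}=e^{Q(u)}\le2r,$$
we have $4r\rho dv\le32r^2\rho/u=1$. Lemmas 3 and 4 give $\mathbb E[T]\le4Q(u)\le4Q(\rho/2)/c_{64}$.

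If $d>t+1$, use $\mathrm{YF}(t+1)$ with $v=\eta(r,t)$. This is the mean of the $r$th root of the minimum of $t$ uniform variables, so $v\le(t+1)^{-1/r}$ by Jensen's inequality. Since $t+1<\zeta^{-r}$, we have $4r\rho(t+1)v\le4r\rho/u<1$. Lemma 3 gives $\mathbb E[T]\le2t^{-1/r}$.

**Lower bound.** By Theorem 1,
$$T^*\ge\eta(r,t)\ge\int_0^{t^{-1/r}}(1-tv^r)\,dv\ge\tfrac23\,t^{-1/r}.$$

Given the past, a group finishes within time $Q(\ell/6)$ of being opened with probability at most $\ell/6$. By Lemma 1 and a union bound, the $\mathbb P_H$-probability of leaving through a group within time $Q(\ell/6)$ of arrival is at most $1/6+o(1)$. The probability of leaving through the systematic server is at most $1/\lambda+o(1)\le2/3+o(1)$. Using $\ell\ge\rho/r$ and Lemma 4, we obtain
$$T^*\ge\tfrac16\,Q(\ell/6)\ge\tfrac16\,c_3\,Q(\rho/2).$$

This gives the second term of $\Phi$ when $1-\rho>1/48$. Otherwise, use Lemma 5 and $Q(\rho/2)\le\ln(2r)\le2\ln r$. ∎

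*Proof of Theorem 2.* Both lower bounds follow from Theorem 1 and the asymptotics of $\eta$.

For (a), apply Lemma 3 with $d=t+1$ and $v=\eta(r,t)$. Here $\gamma v\le r^2\ell(t+1)^{1-1/r}\to0$, so $\mathbb E[T]\le(1+o(1))\,\eta(r,t)$.

For (b), put $\tau=\ell^{1/(r-1)}$, so that $\tau\to0$ and $t\tau^r\to\infty$. Fix $\delta\in(0,1)$ and $K>0$. Every request enters both lanes of Section IV-D.

**Spare lane.** This lane has load $\rho/\delta\to0$ and runs the youngest-first policy from the proof of Theorem 3. Given its object, a request finishes there in mean time at most $C_\delta\tau$, where $C_\delta$ depends only on $r$ and $\delta$.

**Main lane.** Put $\sigma=(1-\delta)/((rt+1)\ell)$. Then $\sigma/\tau\le1/(t\tau^r)\to0$, so we can choose $h$ with $\sigma\ll h\ll\tau$. A request arriving at time $a$ proceeds in two stages.

1. At every server of its footprint, it books the next free appointment of length $\sigma$. Bookings are never cancelled. Until time $a+h$, the request asks for service during its appointments.
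2. From $a+h$ to $a+h+K\tau$, it asks for service at the remaining servers of every group that it opened in stage 1.

When several requests ask for one server, the oldest is served. By memorylessness, we may assign each copy independent unit exponential service times for the two stages.

Call a server *lucky* for a request if its stage 1 service time is at most $\sigma$. Call a group lucky if it contains a lucky server. Only lucky groups can be opened. In each lucky group, designate the lucky server of smallest index and take the maximum stage 2 service time of the other $r-1$ servers. Let $V$ be the smallest of these maxima, attained in group $g$, with $V=\infty$ if no group is lucky. For fixed $y$,
$$\mathbb P\{V>y\tau\}=\Big(1-(1-e^{-r\sigma})(1-e^{-y\tau})^{r-1}\Big)^t\to e^{-(1-\delta)y^{r-1}}.\tag{4}$$

The main lane completes the request by time $a+h+V$ unless one of the following occurs:

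- (i) $V>K\tau$.
- (ii) The appointment at the designated server of $g$ ends after $a+h$.
- (iii) A request that arrived in $[a-h-K\tau,a)$ has a lucky group meeting $g$.

There is no other interference. Appointments at a server are disjoint, older requests end stage 1 before $a+h$, and younger requests have lower priority.

The group $g$ and its designated server are independent of earlier requests. The appointments at a server form an M/D/1 queue with load $1-\delta$. By the Pollaczek–Khinchine formula, its mean sojourn time is at most $\sigma/\delta$. So (ii) has probability at most $\sigma/(\delta h)\to0$.

A given group is lucky with probability at most $r\sigma$. So (iii) has probability at most
$$\sum_{s\in g}\lambda_s(h+K\tau)\,r\sigma\le r^2(h+K\tau)\to0.$$

Given the requested object, events (i)–(iii) depend only on *earlier* arrivals and main-lane variables. The spare-lane time depends only on *later* arrivals and spare-lane variables. The two are therefore conditionally independent, and (4) gives
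$$\limsup\frac{\mathbb E[T]}\tau\le\int_0^\infty e^{-(1-\delta)y^{r-1}}dy+C_\delta\,e^{-(1-\delta)K^{r-1}}.$$
Letting $K\to\infty$ and then $\delta\to0$ gives $\Gamma(1+\frac1{r-1})$. ∎

## VI. Simplex Codes at Every Load

This section proves Theorem 4. Put $N=2^k$, so that $\lambda=\rho N/2$. Index the servers by the nonzero vectors of $\mathbb F_2^k$, and add a simulated server $0$ that stores the zero symbol. The options for object $i$ are then the $N/2$ hypercube edges $\{s,s+e_i\}$.

### A. Lower Bound

While a request has $j$ open groups, it leaves through a group at rate at most $j$. A reward of $1/j$ paid at such a departure thus accrues at expected rate at most one. Hence
$$\mathbb E_H[T]\ge\mathbb E_H\big[M^{-1};\ \text{departure through a group}\big]\ge w\,\psi\big(\mathbb E_H[M]/w\big),$$
where $w$ is the probability of such a departure. The second step holds because $\psi$ is convex and decreasing.

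By Lemma 1, $w\ge1-k/\lambda-o(1)$ and $\mathbb E_H[M]\le2/\rho-1+o(1)$. Letting $H\to\infty$ and then $k\to\infty$ gives $\liminf T^*\ge\psi(2/\rho-1)$.

### B. An Asymptotically Optimal Policy

The policy dedicates some servers to opening groups and the others to finishing them. Since no object dominates, an opener almost always has enough neighbors that are free to finish.

**Classes and roles.** Fix a noninteger $x\in(1,2/\rho-1)$. Let $(\pi_m)$ be the distribution on the two integers adjacent to $x$ that has mean $x$, so that $\sum_m\pi_m/m=\psi(x)$. Assign each request independently to class $m$ with probability $\pi_m$. Put
$$b_m=\frac{\pi_m}{x+1},\qquad \xi=\frac{\rho(x+1)}2<1.$$
Then $\sum_m(m+1)b_m=1$, and class $m$ has arrival rate $\xi b_mN$.

Divide time into frames of length $K\ge8/\delta$, and divide frames into slots of length $h\le1$. These parameters stay fixed as $k\to\infty$. In each frame, every server independently becomes a class-$m$ *finisher* with probability $b_m$ or a class-$m$ *opener* with probability $mb_m$.

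The two classes use disjoint servers in the main lane, so we describe one of them. Write $b=b_m$ and
$$\alpha=\frac{\xi}{b(1-\xi)},\qquad \alpha_f=\alpha\sum_ip_i\mathbf 1\{f+e_i\text{ is an opener}\},\qquad z_f=\frac m{m+\alpha_f}.$$

**Teams.** The main lane follows a Markov process that does not depend on the requests. Each finisher is either free or a member of a *team*.

- At the start of the frame, finisher $f$ is independently free with probability $z_f$. Otherwise it forms a dummy team that nobody else joins.
- An edge in direction $i$ between an opener and a free finisher *fires* at rate $\alpha p_i$. The finisher then joins the current team of object $i$. Once that team has $m$ members it is *full*, and the next firing begins a new one.
- Every team, full or not, dissolves at rate $m$ and frees its members.

Let $Z_f$ indicate that $f$ is a free finisher. For any server $s$, put $\Lambda_s=\alpha\sum_ip_iZ_{s+e_i}$. If $s$ is an opener, this is its total firing rate.

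**Serving requests.** At the start of a slot, line up the requests for object $i$ that arrived in the previous slot of the frame. A team for $i$ begun during this slot works for the first request in line. That request leaves the line if the team becomes full. Requests still in line at the end of the slot *fail*.

An opener $s$ with $\Lambda_s\le1$ realizes its firings by giving rate $\alpha p_iZ_{s+e_i}$ to the request for which the current team of $i$ works. The members of a full team each serve its request at rate one. Their first completion finishes an edge and dissolves the team.

All other transitions are simulated. In particular, an opener with $\Lambda_s>1$ simulates its firings, and a request whose team includes such a firing also *fails*.

At the end of the frame, every request not completed by the main lane moves to the spare lane. There it is sent to one uniformly random option, and copies are served in order of arrival.

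### C. Analysis of the Policy

**Lemma 6.** *The expected number of failed requests in a frame is $o(N)$.*

*Proof.* Condition on the roles. For each finisher $f$, the indicator $Z_f$ falls at rate $\alpha_f$ and rises at rate $m$. Hence
$$Z_f(u)-z_f=e^{-(\alpha_f+m)u}\big(Z_f(0)-z_f\big)+\int_0^ue^{-(\alpha_f+m)(u-u')}\,d\mathcal M_f(u'),$$
where $\mathcal M_f$ is the martingale of compensated jumps of $Z_f$.

A transition changes at most $m$ indicators, and each indicator changes at rate at most $\alpha+m$. Apply the Cauchy–Schwarz inequality to each jump in the quadratic variation. For weights $c_f$ determined by the roles and $u\le K$, this gives
$$\operatorname{Var}\Big(\sum_fc_fZ_f(u)\ \Big|\ \text{roles}\Big)\le\big(1+m(\alpha+m)K\big)\sum_fc_f^2.\tag{5}$$

The roles are independent and $\sum_ip_i^2\le\max_ip_i\to0$. Chebyshev's inequality therefore gives the following limits in $L^1$, uniformly in all indices:

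- $\alpha_f\to\alpha mb$, and hence $z_f\to1-\xi$;
- $\sum_ip_i\mathbf 1\{s+e_i\text{ is a finisher}\}\to b$;
- $N^{-1}\#\{f:\ f\text{ is a finisher and }f+e_i\text{ is an opener}\}\to mb^2$.

Combining these with (5), we obtain, in $L^1$ and uniformly in $s$, $i$ and time,
$$\Lambda_s\to\alpha b(1-\xi)=\xi,\qquad \frac\alpha N\sum_fZ_f\,\mathbf 1\{f+e_i\text{ is an opener}\}\to m\xi b.\tag{6}$$

Since $\xi<1$ and $\Lambda_s\le\alpha$, the expected number of firings by openers with $\Lambda_s>1$ is at most $\alpha KN\sup\mathbb P\{\Lambda_s>1\}=o(N)$. Each such firing causes at most one failure.

It remains to count the requests left in line. By (6), the number of firings in direction $i$ during a slot differs from $mp_i\xi bNh$ by $o(p_iN)+O(\sqrt N)$ in $L^1$. The second error term bounds the difference between this count and its integrated rate.

Each firing belongs to a team that is begun and filled within the slot, apart from two boundary teams and the teams that dissolve before filling. The expected number of the latter is at most $mh$. So the number of usable teams is $p_i\xi bNh$, up to an error of the same order in $L^1$.

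The number of requests in line is Poisson with this same mean, or zero in the first slot. Summing the errors over the $k=\log_2N$ objects and the $K/h$ slots gives $o(N)$. ∎

*Proof of the upper bound in Theorem 4.* A request waits at most $2h$ before it gets a full team, fails, or reaches the end of the frame. A full team of class $m$ lasts for mean time at most $1/m$. A failed request spends at most $K$ in the main lane. By Lemma 6, the mean time per request in this lane is at most $\psi(x)+2h+o(1)$.

Let $B$ be the number of requests moved to the spare lane at the end of a frame. They consist of at most $N$ requests with full teams, the arrivals of the last slot, and the failures. The number of failures divided by $N$ tends to zero in $L^1$. It is bounded in $L^3$, since the failures are among the frame's Poisson arrivals, so it also tends to zero in $L^2$. As $\lambda h\le N/2$, we get $\mathbb EB^2\le4N^2$ for large $k$.

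Each moved request uses a given server independently with probability $2/N$. That server therefore receives a batch of $J$ copies with $\mathbb EJ\le4$ and $\mathbb EJ^2\le20$. Batches from different frames are i.i.d. The total service time $S$ of a batch satisfies $\mathbb ES\le4/\delta$ and $\mathbb ES^2\le24/\delta^2$.

Kingman's inequality [12] bounds the mean wait in a first-come first-served queue with constant interarrival time $K>\mathbb ES$ by $\operatorname{Var}(S)/(2(K-\mathbb ES))$. Here this is at most $3/\delta$. The copies of one batch thus spend an expected total time of at most
$$\frac{3\,\mathbb EJ}\delta+\frac{\mathbb E[J(J+1)]}{2\delta}\le\frac{24}\delta$$
at the server. Summing over the $N$ servers and dividing by $\lambda K$ bounds the spare-lane time per request. Altogether,
$$\limsup_{k\to\infty}\mathbb E[T]\le\psi(x)+2h+\frac{48}{\delta\rho K}.$$
Let $K\to\infty$, $h\to0$ and $x\uparrow2/\rho-1$. The reduction of Section IV-D completes the proof. ∎

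## VII. Conclusions and Future Directions

Under load, the benefit of an availability code is limited by the number of recovery groups that a request can afford to open. This gives a lower bound for all policies, equal to the low-traffic formula of [1] with the locality reduced by one. We matched it asymptotically for balanced systems in the regime of Theorem 2(b). Near capacity, popularity matters: no policy can pool the groups of a single hot object, whereas long Simplex codes with diffuse demand keep the download time bounded.

Several exact constants remain open. They include the crossover $\ell\asymp t^{1/r-1}$, the hot-object system at fixed load, and an analogue of Theorem 4 for $r\ge3$. Our proofs also rely on exponential service times and on decoding from the designated groups only. It would be useful to know how the optimum changes with start-up costs, or when larger and overlapping recovery sets may be used.

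## References

[1] M. F. Aktaş, S. Kadhe, E. Soljanin, and A. Sprintson, "Download time analysis for distributed storage codes with locality and availability," arXiv:1912.09765.

[2] A. S. Rawat, D. S. Papailiopoulos, A. G. Dimakis, and S. Vishwanath, "Locality and availability in distributed storage," arXiv:1402.2011.

[3] M. F. Aktaş, E. Najm, and E. Soljanin, "Simplex queues for hot-data download," arXiv:1804.06489.

[4] M. Aktaş, G. Joshi, S. Kadhe, F. Kazemi, and E. Soljanin, "Service rate region: A new aspect of coded distributed system design," arXiv:2009.01598.

[5] J. Lember and A.-E. Riet, "Equal requests are asymptotically hardest for data recovery," arXiv:2405.02107.

[6] G. Joshi, E. Soljanin, and G. Wornell, "Efficient redundancy techniques for latency reduction in cloud systems," arXiv:1508.03599.

[7] G. Liang and U. C. Kozat, "TOFEC: Achieving optimal throughput-delay trade-off of cloud storage using erasure codes," arXiv:1307.8083.

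[8] S. Chen, Y. Sun, U. C. Kozat, L. Huang, P. Sinha, G. Liang, X. Liu, and N. B. Shroff, "When queueing meets coding: Optimal-latency data retrieving scheme in storage clouds," arXiv:1404.6687.

[9] Y. Sun, Z. Zheng, C. E. Koksal, K.-H. Kim, and N. B. Shroff, "Provably delay efficient data retrieving in storage clouds," arXiv:1501.01661.

[10] M. Zubeldia, "Delay-optimal policies in partial fork-join systems with redundancy and random slowdowns," arXiv:1910.09602.

[11] M. F. Aktaş and E. Soljanin, "Straggler mitigation at scale," *IEEE/ACM Transactions on Networking*, vol. 27, 2019.

[12] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, pp. 315–324, 1962.
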